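# Eliminating paradox-free nested definitions by signed counting on finite structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The compositional framework of Dasseville et al. nests inductive definitions and templates, with the aim of adding abstraction without adding complexity. A definition in a rule body, however, is evaluated over exponentially many completions of a partial interpretation. We show that on finite structures this cost disappears from model counting when the definitions are paradox-free, that is, when their well-founded models are two-valued. Such a model is given by an alternating sum over chains that involves only the two-valued consequence operator. Hence paradox-free definitions of any depth, and templates from a fixed non-recursive library, can be rewritten in polynomial time into the base logic with weights ±1. For a fixed paradox-free sentence with polynomial-time constructs, model checking is then in SPP and probabilistic inference is in PP. The same sum places the ultimate well-founded semantics of propositional programs in $\mathrm{C}_=\mathrm{P}$. Negative weights are necessary unless the polynomial hierarchy collapses. On ordered structures, paradox-free definitions express the unambiguous polynomial hierarchy and graph isomorphism, so their model checking is not polynomial unless P = UP. Without an order they cannot express satisfiability.

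## 1 Introduction

The author of a specification wants to describe a concept once and then use it anywhere, including inside other definitions. Dasseville, van der Hallen, Janssens and Denecker (2015) gave a semantics for this kind of reuse. Each language construct receives a three-valued truth function, and rule sets under the well-founded semantics are themselves a construct. The result is the logic FO(ID\*) of nested definitions, on top of which templates are second order definitions. They state that FO(ID\*) has polynomial model checking, and they show that simple templates used outside rule bodies can be expanded as macros.

Inside a recursive rule, abstraction has a price. There a nested definition is true only if it is true in every completion of the current partial interpretation. Consider a template read in the same way. Let $\psi(X)$ be a constraint with at most one solution, such as a well-posed Sudoku.

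```
{ keep(X,Y,Z,x) ← Z(x) ∨ ¬( ψ(X) ∧ ∀y: Y(y) ⇔ ¬X(y) ). }

{ X(x) ← keep(X,Y,X,x).
  Y(x) ← keep(X,Y,Y,x). }
```

The second definition has a two-valued well-founded model. In that model $X$ is the solution of $\psi$, if there is one (Lemma 6.1). Thus even a definition that the framework regards as sensible, or *paradox-free*, can hide a search. The direct way to evaluate nested definitions uses an oracle for each level of nesting.

This paper asks what remains of the principle that sensible abstractions come for free. Our main result is that it holds for counting, whatever constructs are used and however deeply they are nested. All structures are finite.

1. A two-valued well-founded model has a closed form: an alternating sum over chains, in which rule bodies are evaluated only in two-valued interpretations (Theorem 4.6).
2. Paradox-free definitions, and templates from a fixed non-recursive library, can be eliminated in polynomial time if weights ±1 are allowed (Theorem 5.2). For polynomial-time constructs, the data complexity is therefore in SPP. Probabilistic inference is in PP, as it is for first order logic.
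3. The same sum gives a $\mathrm{C}_=\mathrm{P}$ upper bound for the ultimate well-founded semantics of propositional programs, two-valued or not (Theorem 5.5).
4. For model checking the principle fails unless P = UP. On ordered structures, paradox-free definitions express the whole unambiguous polynomial hierarchy (Theorem 6.2). On unordered structures they cannot express satisfiability, even with cardinality aggregates (Theorem 6.5).

Section 4 proves the closed form and Section 5 turns it into a rewriting. Section 6 studies expressive power, and shows why the rewriting needs both negative weights and paradox-freeness.

## 2 Related Work

Evaluation over all completions is the ultimate approximation of Denecker, Marek and Truszczyński (2004), applied to aggregates by Pelov et al. (2007). The former paper computes the ultimate well-founded model of a propositional program in $\Delta^p_2$. The safe inductions of Denecker, Bogaerts and Vennekens (2017) also use polynomially many coNP tests. We know of no earlier bound that exploits two-valuedness of the result or that is independent of the nesting depth.

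Van den Broeck, Meert and Darwiche (2014) use negative weights to eliminate existential quantifiers from weighted model counting. We borrow their idea of letting unintended models cancel. Fichte et al. (2023) count answer sets of normal programs by inclusion–exclusion over cycles. Level mappings (Janhunen 2006) and the compilation method of Bogaerts and Van den Broeck (2015) encode the fixpoint construction itself. For nested definitions, a single step of that construction is already coNP-hard. Our rewriting does not encode these steps.

Section 4 builds on two notions from approximation fixpoint theory. Our narrowings are the well-founded inductions of Denecker and Vennekens (2007) for the ultimate approximation. A single link of our chains is a counterexample to strict groundedness (Bogaerts, Vennekens and Denecker 2015). The cancellation argument follows the classical one for Möbius functions and closure operators (Rota 1964; Björner 1995), although our links need not form a transitive relation.

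Kolaitis (1990) related implicit definitions to unambiguous computation. Our inexpressibility proof uses the construction of Cai, Fürer and Immerman (1992), together with a restriction to invariant relations in the spirit of Dawar (1998).

## 3 Preliminaries

**Interpretations.** Domains are finite and non-empty. Vocabularies are relational, and equality is available. A partial interpretation gives each domain atom a value $\mathbf t$, $\mathbf u$ or $\mathbf f$. It is *exact* if $\mathbf u$ does not occur. The precision order is generated by $\mathbf u\le_p\mathbf t$ and $\mathbf u\le_p\mathbf f$. A *completion* is an exact interpretation that is at least as precise.

The *ultimate approximation* of a two-valued function returns the common value of all completions if there is one, and $\mathbf u$ otherwise. We write $\mathbf 1[\cdot]$ for the 0/1 value of a condition.

**Constructs.** A construct forms expressions $Q\langle\bar x_1{:}\alpha_1,\dots,\bar x_r{:}\alpha_r\rangle$. Their value is a function of the partial sets $\{\bar x_i:\alpha_i\}$. This function is invariant under isomorphism, $\le_p$-monotone, and two-valued on exact sets. Connectives and first order quantifiers are constructs, with their Kleene values. A *base logic* $\mathcal L$ is first order logic FO with finitely many further constructs.

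**Definitions.** A definition $\Delta$ is a finite set of rules $\forall\bar x\,(P(\bar x)\leftarrow\varphi_P)$. By disjoining bodies, we assume one rule for each defined symbol. A *context* is an exact interpretation of the other free symbols.

Fix a context, and let $V$ be the set of defined domain atoms. A partial interpretation of $V$ is a pair $(a,b)$ with $a\subseteq b$. Here $a$ contains the true atoms and $b$ those that are not false, so the completions form the interval $[a,b]$. Let $L(a,b)$ be the set of atoms whose body is true, and $U(a,b)$ the set of atoms whose body is not false. As precision increases, $L$ grows and $U$ shrinks. The *two-valued operator* is $F(x)=L(x,x)=U(x,x)$. It satisfies

$$L(a,b)\subseteq F(x)\subseteq U(a,b)\qquad\text{for all }x\in[a,b].\tag{1}$$

In this notation, the semantics of Dasseville et al. is as follows.

**Definition 3.1.** A pair $(a,b)$ is *partial stable* if

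- (S1) $a=L(a,b)$ and $b=U(a,b)$;
- (S2) if $z\subseteq b$ and $L(z,b)\subseteq z$, then $a\subseteq z$;
- (S3) if $a\subseteq z\subseteq b$ and $U(a,z)\cap b\subseteq z$, then $z=b$.

The *well-founded model* is the $\le_p$-least partial stable pair.

**The logic $\mathcal L(\mathrm{ID}^*)$.** This logic adds formulas $\Delta$ and "let $\Delta$ in $\alpha$" to $\mathcal L$. They may occur anywhere, including in rule bodies. In an exact interpretation, $\Delta$ is true if its well-founded model is exact and equals the given value of the defined symbols $\bar P$. In a partial interpretation, $\Delta$ takes the ultimate approximation of this value. The let-formula means $\exists\bar P\,(\Delta\wedge\alpha)$, with $\bar P$ ranging over exact relations.

**Templates.** We also allow atoms from a fixed non-recursive library of templates $\{T(\bar X)\leftarrow\varphi_T\}$. On exact arguments, a template atom has the value of its body. On partial arguments, any isomorphism-invariant $\le_p$-monotone extension may be used. We regard the body, with its parameters bound to the arguments, as the immediate subformula of the atom. Since the library is fixed, this enlarges formulas only by a constant factor.

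**Definition 3.2.** Let $I$ be an exact interpretation. We define by induction when a formula is *paradox-free in $I$*.

- An ordinary atom always is. A template atom is if its body is.
- A construct is if its subformulas are, for all values of the variables that it binds.
- A definition is if its well-founded model in $I$ is exact and its bodies are paradox-free for all exact values of the defined symbols and head variables.
- "let $\Delta$ in $\alpha$" is if $\Delta$ is, and $\alpha$ is paradox-free in $I$ expanded with the well-founded model.

A formula is *paradox-free* if it is so in every finite exact interpretation.

**Counting classes.** GapP consists of the differences of two #P functions. It contains the integer-valued polynomial-time functions, and is closed under uniform exponential sums and polynomial products (Fenner, Fortnow and Kurtz 1994). A language is in SPP if its characteristic function is in GapP. It is in $\mathrm{C}_=\mathrm{P}$ if it is the zero set of a GapP function, and in PP if it is the set on which a GapP function is positive. UP consists of the NP languages that have a machine with at most one accepting computation on every input.

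## 4 A chain formula for well-founded models

### 4.1 Narrowing an operator

We first record what the construction of a well-founded model says about $F$ alone. The notion makes sense for any function $F$ on a finite lattice. No monotonicity is assumed.

**Definition 4.1.** A *narrowing* of $F$ is a sequence of non-empty intervals
$$[\bot,\top]=[a_0,b_0]\supseteq[a_1,b_1]\supseteq\dots\supseteq[a_m,b_m]$$
in which each step from $j$ to $j+1$ is of one of two kinds:

- *raising*: $b_{j+1}=b_j$, and $a_{j+1}\le F(x)$ for all $x\in[a_j,b_j]$;
- *lowering*: $a_{j+1}=a_j$, and $F(x)\le b_{j+1}$ for all $x\in[a_j,b_{j+1}]$.

The next lemma is essentially known (Denecker and Vennekens 2007). We derive it from Definition 3.1 for completeness.

**Lemma 4.2.** *The well-founded model exists and is the last interval of a narrowing of $F$.*

*Proof.* Start from $(\emptyset,V)$. Apply the following steps for as long as one of them changes the pair:

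- replace $a$ by $L(a,b)$;
- replace $b$ by some $z\in[a,b]$ with $U(a,z)\subseteq z$.

By monotonicity, both steps preserve $a\subseteq L(a,b)\subseteq U(a,b)\subseteq b$. By (1), the pairs $(a_j,b_j)$ form a narrowing. Let $(a,b)$ be the last one.

We check that $(a,b)$ is partial stable. Clearly $a=L(a,b)$. The set $z=U(a,b)$ is allowed in the second step, so it equals $b$. This gives (S1). Any $z$ as in (S3) has $U(a,z)\subseteq U(a,b)=b$, so it too is allowed in the second step and equals $b$. For $z$ as in (S2), the inclusion $a_j\subseteq z$ implies $L(a_j,b_j)\subseteq L(z,b)\subseteq z$. So $a\subseteq z$ by induction.

Now let $(a',b')$ be partial stable, and assume $(a_j,b_j)\le_p(a',b')$. A step of the first kind preserves this, by (S1). Consider a step to $(a_j,z)$, and put $y=a'\cap z$. Then $L(y,b')\subseteq F(y)\subseteq z$ and $L(y,b')\subseteq L(a',b')=a'$. So (S2) gives $a'\subseteq z$. Next, $U(a',b'\cap z)\subseteq U(a_j,z)\subseteq z$, so (S3) gives $b'\subseteq z$. Hence $(a,b)\le_p(a',b')$. ∎

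### 4.2 Counting chains

Fix a function $F$ on a finite lattice, and a narrowing of $F$ as above.

**Definition 4.3.** Write $x\rhd y$ if $y\le x$ and $F(y)\wedge x\le y$. A *chain from $c$* of length $k\ge0$ is a sequence $c=x_0>x_1>\dots>x_k$ with $x_{i-1}\rhd x_i$ for $1\le i\le k$. The *index* of $c$ is
$$\chi(c)=\sum_{\text{chains from }c}(-1)^{\text{length}}.$$

For sets, $x\rhd y$ says that $y\subseteq x$ and that $y$ derives no atom of $x\setminus y$. We call $c$ *closed* if $F(c)\le c$, which is the same as $\top\rhd c$. The index does not refer to the narrowing.

**Lemma 4.4.** *If $x\rhd y$, $a_j\le x$ and $y\le b_j$, then $a_j\le y$. In particular, the only chain from $a_m$ has length $0$, and $\chi(a_m)=1$.*

*Proof.* We show $a_i\le y$ by induction on $i\le j$. Only raising steps matter. If $i<j$ and $a_i\le y$, then $y\in[a_i,b_i]$, so $a_{i+1}\le F(y)$. Also $a_{i+1}\le a_j\le x$. Hence $a_{i+1}\le F(y)\wedge x\le y$. For the last claim, take $j=m$ and $x=a_m$. ∎

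**Lemma 4.5.** *If $j<m$, $c\in[a_j,b_j]$ and $c\not\le b_{j+1}$, then $\chi(c)=0$.*

*Proof.* The step from $j$ to $j+1$ changes the upper bound, so it is a lowering. Write $a=a_j$ and $b=b_{j+1}$. Then $F(y)\le b$ for all $y\in[a,b]$.

Let $x_0>\dots>x_k$ be a chain from $c$. By Lemma 4.4, all its members are at least $a$. Let $i$ be the last position with $x_i\not\le b$, and put $z=x_i\wedge b$. Then $a\le z<x_i$, and every later member of the chain lies in $[a,z]$.

For every $y\in[a,z]$ we have $F(y)\le b$, and therefore
$$F(y)\wedge x_i=F(y)\wedge z.$$
Taking $y=z$ shows that $x_i\rhd z$. For general $y\in[a,z]$, the equation shows that $x_i\rhd y$ holds if and only if $z\rhd y$ does.

If $z$ is the member following $x_i$, delete it. Otherwise, insert $z$ directly after $x_i$. By the previous paragraph, the result is a chain from $c$. It has the same $i$ and the same $z$, so the operation is an involution. It changes the length by one, so the terms of $\chi(c)$ cancel in pairs. ∎

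**Theorem 4.6 (chain formula).** *Suppose that $F$ has a narrowing ending in a single point $M$. Then for every $c$,*
$$\mathbf 1[c=M]\;=\;\mathbf 1[F(c)\le c]\cdot\chi(c).$$
*In particular, this holds when $F$ is the two-valued operator of a definition with exact well-founded model $M$.*

*Proof.* If there is no lowering step, then $M=\top$. Otherwise the last lowering step gives $F(M)\le M$. So $M$ is closed, and $\chi(M)=1$ by Lemma 4.4.

Let $c$ be closed, and let $j$ be the largest position with $c\le b_j$. Lemma 4.4 with $x=\top$ gives $c\in[a_j,b_j]$. If $j=m$, then $c=M$. If $j<m$, then $\chi(c)=0$ by Lemma 4.5. The last claim follows from Lemma 4.2. ∎

**Example 4.7.** Let $V=\{p,q\}$ and $F(\{p\})=\{p\}$, and let $F(x)=V$ for all other $x$. A raising step derives $p$, and a lowering step then excludes $q$. So $M=\{p\}$, although iterating $F$ from $\emptyset$ leads to the fixpoint $V$. There are two chains from $V$, namely $V$ itself and $V\supset\{p\}$. They cancel.

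We will also need to recognise $M$ within a sublattice.

**Corollary 4.8.** *In the setting of Theorem 4.6, let $\mathcal F$ be a sublattice that contains $M$ and is mapped into itself by $F$. Then $M$ is the only closed $c\in\mathcal F$ for which no $y\in\mathcal F\setminus\{c\}$ satisfies $c\rhd y$.*

*Proof.* $M$ has this property by Lemma 4.4. Let $c\in\mathcal F$ be closed and different from $M$, and take $j<m$ as in the last proof. Put $y_0=c\wedge M$ and $y_{i+1}=y_i\vee(F(y_i)\wedge c)$. This increasing sequence stays in $\mathcal F\cap[a_j,\,c\wedge b_{j+1}]$. Its limit $y$ satisfies $c\rhd y$ and $y\ne c$. ∎

## 5 Eliminating definitions and templates

### 5.1 The rewriting

The chain formula tests the body of each atom at most once, and only in an exact interpretation. This allows us to apply it at all levels of nesting without a blow-up.

**Definition 5.1.** A *signed formula* is a formula $\theta\in\mathcal L$ together with a set $\Gamma$ of auxiliary predicate symbols and a subset $\Gamma^-\subseteq\Gamma$. For an exact interpretation $I$ of its other free symbols, put
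$$W(\theta,I)=\sum_J(-1)^{\nu(J)}.$$
Here $J$ ranges over the exact expansions of $I$ to $\Gamma$ that satisfy $\theta$, and $\nu(J)$ is the number of true domain atoms of $\Gamma^-$ in $J$.

Thus $W$ is a weighted model count with weights ±1. The formula $\theta$ contains no definitions and no templates.

**Theorem 5.2 (elimination).** *From a formula $\varphi\in\mathcal L(\mathrm{ID}^*)$ over a fixed non-recursive template library, one can compute in polynomial time a signed formula $\theta_\varphi$ such that*
$$W(\theta_\varphi,I)=\mathbf 1[I\models\varphi]$$
*for every finite exact $I$ in which $\varphi$ is paradox-free. If $\varphi$ and its templates are propositional, so is $\theta_\varphi$.*

*Proof.* We use integer-valued terms, in the style of Arenas, Muñoz and Riveros (2020):
$$\tau::=\mathbf 1[\theta]\;\mid\;\tau\cdot\tau\;\mid\;\textstyle\prod_x\tau\;\mid\;\sum_R\tau\;\mid\;\sum^-_R\tau .$$
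Here $\theta\in\mathcal L$, the variable $x$ ranges over the domain, and $R$ ranges over the exact relations of its arity. The term $\sum^-_R\tau$ stands for $\sum_R(-1)^{|R|}\tau$.

*From terms to signed formulas.* Rename bound symbols apart, and move all sums to the front by distributivity. To pass a product over the domain, use
$$\textstyle\prod_x\sum_R\tau=\sum_{R'}\prod_x\tau[R(\bar y)\backslash R'(x,\bar y)].$$
The same identity holds for $\sum^-$, because $|R'|$ is the sum of the sizes of its sections. Then apply $\prod_x\mathbf 1[\theta]=\mathbf 1[\forall x\,\theta]$ and $\mathbf 1[\theta]\cdot\mathbf 1[\theta']=\mathbf 1[\theta\wedge\theta']$. The result is a signed formula. A symbol gains at most one argument for each enclosing product, so this takes polynomial time.

*From formulas to terms.* Let $\alpha$ be a subformula, and let $v$ be an atom with a fresh predicate symbol. We construct a term $E(\alpha,v)$ that equals $\mathbf 1[\alpha\Leftrightarrow v]$ wherever $\alpha$ is paradox-free.

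For an ordinary atom, we take $\mathbf 1[\alpha\Leftrightarrow v]$ itself. For a template atom $T(\bar R)$, we take $\sum_{\bar X}\mathbf 1[\bar X=\bar R]\cdot E(\varphi_T,v)$, after substituting any first order arguments. For a construct, we take
$$\sum_{R_1,\dots,R_r}\mathbf 1\big[Q\langle\bar x_1{:}R_1(\bar x_1),\dots,\bar x_r{:}R_r(\bar x_r)\rangle\Leftrightarrow v\big]\cdot\prod_{i=1}^r\prod_{\bar x_i}E(\alpha_i,R_i(\bar x_i)).$$
By induction, the double product is 1 if each $R_i$ is the extension of $\alpha_i$, and 0 otherwise.

Now let $\Delta$ define the symbols $\bar P$. Write $\varphi_e$ for the body of the atom $e\in V$. A subset of $V$ is represented by one relation for each defined symbol. A binary relation on $V$ is represented by one relation for each pair of defined symbols. A quantifier or product over $V$ abbreviates one for each defined symbol.

Let $\mathit{Ch}(C,B,\preceq,S)$ be the first order formula stating that

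- $B\subseteq C\subseteq V$;
- ${\preceq}\subseteq(C\setminus B)^2$ is a total preorder on $C\setminus B$;
- $S\subseteq C\setminus B$ meets every equivalence class of $\preceq$.

For $e\in C\setminus B$, let $Z(e)=B\cup\{e'\in C\setminus B:e'\prec e\}$. For all other $e$, let $Z(e)=C$. With a fresh propositional symbol $u$, define
$$\mathit{Sol}_\Delta(C)=\sum_{B,\preceq}{\sum_S}^{-}\;\mathbf 1[\mathit{Ch}]\cdot\prod_{e\in V}\sum_{\bar P,u}\mathbf 1[\bar P=Z(e)]\cdot E(\varphi_e,u)\cdot\mathbf 1[u\Rightarrow e\in B].$$

Suppose that $\Delta$ is paradox-free in the given context, with model $M$. We evaluate this term. Let $K_1\succ\dots\succ K_k$ be the classes of $\preceq$, and put $x_i=C\setminus(K_1\cup\dots\cup K_i)$. This is a bijection between the pairs $(B,\preceq)$ and the strictly decreasing sequences $C=x_0\supset\dots\supset x_k=B$.

By induction, the factor for $e$ equals 1 if $e\in B$, and equals $\mathbf 1[e\notin F(Z(e))]$ otherwise. So the factors for $e\notin C$ test that $F(C)\subseteq C$. For $e\in K_i$ we have $Z(e)=x_i$, so these factors test that $x_{i-1}\rhd x_i$.

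The signs of the non-empty subsets of one class add up to $-1$. The sum over $S$ therefore contributes $(-1)^k$. By Theorem 4.6,
$$\mathit{Sol}_\Delta(C)=\mathbf 1[F(C)\subseteq C]\cdot\chi(C)=\mathbf 1[C=M].$$

We can now handle the two remaining cases:
$$E(\Delta,v)=\sum_C\mathit{Sol}_\Delta(C)\cdot\mathbf 1[(C=\bar P)\Leftrightarrow v],$$
$$E(\text{let }\Delta\text{ in }\alpha,\;v)=\sum_C\mathit{Sol}_\Delta(C)\cdot\sum_{\bar P}\mathbf 1[\bar P=C]\cdot E(\alpha,v).$$
In the second term only $\bar P=M$ contributes, and there $\alpha$ is paradox-free.

Finally, convert $\sum_v\mathbf 1[v]\cdot E(\varphi,v)$ into a signed formula. Each subformula is translated once, with an additive polynomial overhead. If the input is propositional, no first order variable is introduced. ∎

### 5.2 Complexity

**Corollary 5.3.** *Suppose that the constructs of $\mathcal L$ can be evaluated in polynomial time on exact sets.*

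1. *The finite models of a paradox-free sentence of $\mathcal L(\mathrm{ID}^*)$ form a language in SPP.*
2. *Fix such a sentence. Given a domain, independent rational probabilities for the domain atoms and a rational $q$, it is in PP to decide whether the sentence has probability greater than $q$.*
3. *A single GapP function of $(\varphi,I)$ gives the truth value of every propositional $\varphi\in\mathrm{FO}(\mathrm{ID}^*)$ that is paradox-free in $I$, with no bound on the nesting depth.*

*Proof.* For fixed $\theta$, the value $W(\theta,I)$ is an exponential sum of terms computable in polynomial time, so it is in GapP. This remains true when a propositional $\theta$ is part of the input. This proves (1) and (3).

For (2), the probability is $\sum_I\Pr(I)\,W(\theta_\varphi,I)$. Subtracting $q$ and clearing denominators gives a GapP function. ∎

The problem in (2) is PP-hard already for a first order sentence, namely "this assignment satisfies this CNF". So paradox-free nesting does not raise the data complexity of probabilistic inference.

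The rewriting does not depend on what the constructs mean. This has a consequence for constructs that are implemented externally.

**Corollary 5.4.** *Let $T$ be a construct evaluated by ultimate approximation, and let $\varphi$ be paradox-free for every two-valued meaning of $T$. In a structure of size $n$, the value of $\varphi$ can be determined by adaptively inspecting $n^{O(1)}$ exact values of $T$. In particular, no such $\varphi$ expresses $\exists X\,T(<,X)$ on ordered structures for all $T$, where $X$ is unary.*

*Proof.* Fix the structure. Regard the values of $T$, one for each isomorphism type of arguments, as Boolean variables. Evaluating $\theta_\varphi$ in one expansion inspects $n^{O(1)}$ of them. Its truth value is therefore a polynomial of degree $n^{O(1)}$ in these variables, and so is $W(\theta_\varphi,I)$.

By Theorem 5.2, this polynomial gives the value of $\varphi$ at every Boolean point. A Boolean function of degree $d$ has a decision tree of depth $d^{O(1)}$ (Nisan and Szegedy 1994). On the other hand, $\exists X\,T(<,X)$ is a disjunction of $2^n$ distinct variables, which needs depth $2^n$. ∎

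### 5.3 Partial well-founded models

Let $F$ be an operator on the subsets of $V$, given by a Boolean circuit. An example is the immediate consequence operator of a propositional normal program. Its *ultimate well-founded model* (Denecker, Marek and Truszczyński 2004) is obtained from Definition 3.1 by taking
$$L(a,b)=\bigcap_{x\in[a,b]}F(x),\qquad U(a,b)=\bigcup_{x\in[a,b]}F(x).\tag{2}$$

**Theorem 5.5.** *Given $F$ and $e\in V$, each of the following is in $\mathrm{C}_=\mathrm{P}$: deciding whether $e$ is true in the ultimate well-founded model, whether $e$ is false in it, and whether the model is exact.*

*Proof.* Let $(a^*,b^*)$ be the model, and take the narrowing of Lemma 4.2. A *certificate* for a pair $a\subseteq b$ consists of

- (i) for each $p\notin a$, a set $x_p\in[a,b]$ with $p\notin F(x_p)$;
- (ii) an enumeration $p_1,\dots,p_r$ of $b\setminus a$, and sets $y_i\in[a,\,a\cup\{p_1,\dots,p_{i-1}\}]$ with $p_i\in F(y_i)$.

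Certificates can be checked in polynomial time. The pair $(a^*,b^*)$ has one: (S1) gives (i), and repeated use of (S3) gives (ii). Moreover, $\chi(a^*)=1$ by Lemma 4.4.

Conversely, suppose that $(a,b)$ has a certificate and $\chi(a)\ne0$. We show by induction that $(a_j,b_j)\le_p(a,b)$ for all $j$. At a raising step, an atom $p\in a_{j+1}\setminus a$ would belong to $F(x_p)$, contrary to (i). At a lowering step, Lemma 4.5 gives $a\subseteq b_{j+1}$. Induction on $i$ then gives $y_i\in[a_j,b_{j+1}]$ and $p_i\in F(y_i)\subseteq b_{j+1}$, so $b\subseteq b_{j+1}$. Hence $(a^*,b^*)\le_p(a,b)$.

Now sum $\chi(a)^2$ over all pairs with $e\notin a$ and all their certificates. This is a GapP function, and it vanishes exactly when $e\in a^*$. For the other two problems, replace the condition $e\notin a$ by $e\in b$ and by $a\ne b$, respectively. ∎

So none of these problems is NP-hard under polynomial-time many-one reductions unless $\mathrm{NP}\subseteq\mathrm{C}_=\mathrm{P}$. The proof relativizes, and that inclusion fails relative to an oracle (Torán 1991). No relativizing many-one reduction can therefore show that the known $\Delta^p_2$ bound is tight.

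## 6 What paradox-free definitions can express

### 6.1 Unique solutions

For a formula $\alpha$ and a fresh propositional symbol $s$, let
$$\mathrm{sv}(\alpha)\;=\;\text{let }\{s\leftarrow\mathbf t\}\text{ in }\{s\leftarrow\alpha\}.$$
Both definitions are non-recursive. The first forces $s=\mathbf t$, and the second then holds in exactly those completions that satisfy $\alpha$. So $\mathrm{sv}(\alpha)$ is the ultimate approximation of the two-valued meaning of $\alpha$. It plays the role of the template in the introduction.

**Lemma 6.1.** *Let $V$ be partitioned into blocks $V_1,\dots,V_m$. Suppose that each $e\in V_i$ has the body $\mathrm{sv}(e\vee\neg\kappa_i)$, where the exact value of $\kappa_i$ depends only on the first $i$ blocks. Define $M$ block by block as follows. With the earlier blocks set as in $M$, assume that at most one $w\subseteq V_i$ satisfies $\kappa_i$. Put $M\cap V_i=w$ if there is one, and $M\cap V_i=V_i$ otherwise. Then the well-founded model is exact and equals $M$.*

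*Proof.* The form of the bodies implies (2). Let $(a,b)$ be the well-founded model, and assume that $a$ and $b$ agree with $M$ before block $i$. For $x\in[a,b]$, the set $F(x)\cap V_i$ is either $w$ or $V_i$. So (S1) gives $M\cap V_i\subseteq a$. This settles the case without a solution.

Otherwise, put $K=V_i\setminus w$. The set $a\setminus K$ satisfies $\kappa_i$, so $F(a\setminus K)$ is disjoint from $K$. Also $L(a\setminus K,b)\subseteq L(a,b)=a$. Hence $L(a\setminus K,b)\subseteq a\setminus K$, and (S2) gives $a\cap K=\emptyset$. Every $x\in[a,b\setminus K]$ now has $F(x)\cap K=\emptyset$, and (S3) gives $b\cap K=\emptyset$. ∎

For a first order formula $\psi(\bar X)$, apply the lemma with a single block. It consists of the atoms of $\bar X$ and of fresh copies $\bar Y$. Let $\kappa$ say that $\bar Y$ is the complement of $\bar X$ and that $\psi(\bar X)$ holds. Call the resulting definition $\Delta_\psi$. Wherever $\psi$ has at most one solution, "let $\Delta_\psi$ in $\kappa$" is paradox-free and equivalent to $\exists\bar X\,\psi$.

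With many blocks we can simulate the smart reductions of Grollmann and Selman (1988). Let $\mathcal U_0$ contain only the empty language. A language is in $\mathcal U_{k+1}$ if it is decided by a deterministic polynomial-time machine that queries a nondeterministic polynomial-time machine $N$, where

- $N$ has an oracle in $\mathcal U_k$, and
- $N$ has at most one accepting computation on each query that is actually asked.

These classes contain the unambiguous polynomial hierarchy $\mathrm{UP},\mathrm{UP}^{\mathrm{UP}},\dots$ (Niedermeier and Rossmanith 1998). The class $\mathcal U_1$ contains factoring. It also contains graph isomorphism, since the algorithm of Arvind and Kurur (2006) asks only queries of this kind.

**Theorem 6.2.** *Every language in $\bigcup_k\mathcal U_k$ is defined, on non-empty strings viewed as ordered structures, by a sentence of $\mathrm{FO}(\mathrm{ID}^*)$ all of whose definitions have exact well-founded models in every finite context.*

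*Proof.* We use induction on $k$. The case $k=0$ is trivial. Let $A\in\mathcal U_k$ be the oracle of $N$. Choose $d$ such that $n^d$ exceeds all running times and padded query lengths on inputs of length $n\ge2$. Index times and tape positions by $d$-tuples in lexicographic order.

The padded language $\{w10^j:w\in A,\ j\ge0\}$ is also in $\mathcal U_k$, so it has a sentence of the required kind. In that sentence, replace variables by $d$-tuples. Replace the input relations by first order descriptions of the lexicographic order and of a padded query tape. This gives a formula that tests membership of a query in $A$. In an exact context with domain $D$, each of its definitions behaves as the original one does in a context with domain $D^d$. So their models remain exact.

We apply Lemma 6.1 with two blocks for each step of the deterministic machine. Each block consists of relations $\bar X$ and copies $\bar Y$, with the step number as extra arguments. Each condition requires that $\bar Y$ be the complement of $\bar X$ within its block. It further requires the following.

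- The first block holds the configuration at this step. This is the initial configuration, or the successor of the previous one. A query counts as accepted if and only if the preceding block is not full.
- The second block holds the table of an accepting computation of $N$ on the query asked in this configuration. If no query is asked, the condition is false.

As in Fagin's theorem (1974), these conditions are first order, apart from the formula for $A$. We repeat halting configurations and fix all unused entries. Each configuration and each computation then has exactly one encoding. By induction along the run, each first block has exactly one solution and each second block has at most one. So the well-founded model is exact and records the run.

Finally, conjoin each condition with "$<$ is a linear order with at least two elements". In all other contexts every body is then true, and the model is again exact. The required sentence binds this definition by a let and checks that the last configuration accepts. Strings of length one are handled by a first order disjunct. ∎

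**Corollary 6.3.**

1. *If every paradox-free sentence of $\mathrm{FO}(\mathrm{ID}^*)$ has polynomial model checking, then $\mathrm P=\mathrm{UP}$ and graph isomorphism is in $\mathrm P$.*
2. *Some paradox-free formula of $\mathrm{FO}(\mathrm{ID}^*)$ is not equivalent on finite structures to any formula of least fixpoint logic.*
3. *If Theorem 5.2 holds for $\mathcal L=\mathrm{FO}$ with $\Gamma^-=\emptyset$, then the polynomial hierarchy collapses.*

*Proof.* Part (1) follows from Theorem 6.2.

For (2), Dawar, Hella and Kolaitis (1995) proved that least fixpoint logic is strictly weaker than first order implicit definability. That is, some first order $\psi(\bar X)$ has exactly one solution in each finite structure, and a component $X_1$ of this solution is not definable in least fixpoint logic. The formula "let $\Delta_\psi$ in $X_1(\bar x)$" defines that component.

For (3), let $\psi(X)$ say that $X$ is a satisfying assignment of the input CNF. Rewriting "let $\Delta_\psi$ in $\neg\kappa$" without signs gives an NP test that accepts all unsatisfiable CNFs and rejects all uniquely satisfiable ones. The reduction of Valiant and Vazirani (1986), amplified and with its random bits fixed as advice, maps a CNF to polynomially many CNFs. All of them are unsatisfiable if the input is, and otherwise at least one is uniquely satisfiable. Running the test on all of them shows that $\mathrm{coNP}\subseteq\mathrm{NP/poly}$. This collapses the polynomial hierarchy (Yap 1983). ∎

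Dasseville et al. list non-recursive, monotone, ordered and iterated inductions as the standard paradox-free definitions. Their polynomial bound is correct for the first three kinds. Call $F$ *ordered* if $V$ has a strict partial order such that membership of each $e$ in $F(x)$ depends only on the atoms of $x$ below $e$. The order need not be known.

**Proposition 6.4.** *Let $\varphi$ be a paradox-free sentence whose constructs can be evaluated in polynomial time on exact sets. If the operator of each of its definitions is monotone or ordered in every context, then $\varphi$ has polynomial model checking.*

*Proof.* It suffices to show that $M=F^{|V|}(\emptyset)$, since $F$ can be evaluated by recursion on the formula.

If $F$ is monotone, this set is its least fixpoint $c$. If $c\rhd y$, then $F(y)\subseteq F(c)=c$, so $y$ is closed and $y=c$. Thus $\chi(c)=1$, and $c=M$ by Theorem 4.6.

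Suppose that $F$ is ordered. Since $F(M)=M$, the set $F^i(\emptyset)$ agrees with $M$ on the lowest $i$ levels of the order. ∎

The additional power already appears with iterated induction. In $\Delta_\psi$, the atoms of the solution block $w$ have constantly true bodies. Once these atoms are fixed, the remaining rules are monotone. So $\Delta_\psi$ has only two strata, but finding them amounts to solving $\psi$.

### 6.2 Satisfiability needs a paradox

We represent a CNF as an unordered structure. The relation $\mathit{Neg}$ pairs complementary literals, $\mathit{Clause}$ marks the clauses, and $\mathit{In}$ relates literals to the clauses that contain them. Other elements are ignored. A *cardinality construct* is one whose exact value depends only on the sizes of the domain and of its argument sets. Connectives and quantifiers are examples.

**Theorem 6.5.** *If all constructs of $\mathcal L$ are cardinality constructs, then no paradox-free sentence of $\mathcal L(\mathrm{ID}^*)$ defines satisfiability of CNFs.*

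*Proof.* Let $\varphi$ be a paradox-free sentence, with its bound variables renamed apart. Let $k$ be the number of its first order variables, including those in template bodies, plus the largest arity of a predicate symbol in $\varphi$ or in the input vocabulary.

*The structures.* Take a complete graph with more than $2k$ vertices, one of which is called $1$. Let $E$ be its set of edges, and $E(v)$ the set of edges at $v$. The domain $D$ consists of the literals $(e,i)\in E\times\mathbb F_2$ and the pairs $(v,s)$ with $s\in\mathbb F_2^{E(v)}$.

The relation $\mathit{Neg}$ pairs $(e,0)$ with $(e,1)$, in both directions. The relation $\mathit{In}$ relates $(e,i)$ to $(v,s)$ if $e\in E(v)$ and $i\ne s(e)$. For a function $\rho$ from the vertices to $\mathbb F_2$, the structure $A_\rho$ has as clauses the pairs $(v,s)$ with $\sum_e s(e)\ne\rho(v)$.

Let $G=\mathbb F_2^E$, and for $\sigma\in G$ put $\partial\sigma(v)=\sum_{e\in E(v)}\sigma(e)$. The assignment $\sigma$ satisfies $A_\rho$ exactly when $\partial\sigma=\rho$. Write $\delta_v$ for the indicator function of $v$. Then $A_0$ is satisfiable. The structure $A_{\delta_1}$ is not, because the values of $\partial\sigma$ always sum to zero. We show that $\varphi$ has the same value in both.

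The abelian group $G$ acts on $D$ by addition in the second component. An element $\sigma$ maps $A_\rho$ isomorphically onto $A_{\rho+\partial\sigma}$. So $H=\ker\partial$ acts by automorphisms of both structures. Let $H_t$ be the stabiliser in $H$ of a tuple $t$.

*Corresponding tuples.* Say that $(e,i)$ *touches* the ends of $e$, and that $(v,s)$ touches $v$. A tuple $t$ of length at most $k$ leaves some vertex $v$ untouched. The set $G_v=\{\sigma:\partial\sigma=\delta_1+\delta_v\}$ is a coset of $H$. Write $t\sim t'$ if $t'\in G_vt$.

This does not depend on the choice of $v$. If $v'$ is another untouched vertex, then adding the edge $vv'$ maps $G_v$ onto $G_{v'}$ and does not move $t$. The relation $\sim$ has three properties.

- (a) If $t\sim t'$, then $t$ in $A_0$ and $t'$ in $A_{\delta_1}$ satisfy the same atomic formulas. Indeed, $A_{\delta_1+\delta_v}$ and $A_{\delta_1}$ differ only on the elements $(v,s)$.
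- (b) The relation $\sim$ is preserved when entries are deleted, repeated or permuted in the same way on both sides.
- (c) If $t\sim t'$ and $|t|+r\le k$, there is a permutation $f$ of $D^r$ that commutes with $G$, such that $tu\sim t'u'$ holds exactly when $u'\in H_tf(u)$.

To prove (c), consider a $G$-orbit $\Omega\subseteq D^r$. Its members all touch the same vertices. Choose $v$ untouched by $t$ and $\Omega$, and choose $\sigma\in G_v$ with $\sigma t=t'$. Let $f$ act on $\Omega$ as $\sigma$. The elements of $G_v$ that map $t$ to $t'$ are exactly those of $\sigma+H_t$, which gives (c).

Say that relations $R$ and $R'$ *match over* $(t,t')$ if $u\in R\Leftrightarrow u'\in R'$ whenever $tu\sim t'u'$. By (c), this means that $R$ is $H_t$-invariant and $R'=f(R)$. In that case $R'$ is also invariant under $H_t=H_{t'}$. By (b), matching persists when $t\sim t'$ is extended to longer corresponding tuples.

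*The induction.* We prove the following for each subformula. Suppose that the variables in scope have values $t\sim t'$, that the predicate symbols in scope match over $(t,t')$, and that the subformula is paradox-free on both sides. Then it has the same value on both sides.

For ordinary atoms this follows from (a) and (b). For template atoms it is the induction hypothesis. For a construct, the hypothesis shows that the maps $f$ from (c) carry the argument sets on one side onto those on the other. So these sets have equal sizes.

Consider a definition. Let $F,F'$ be its operators on the two sides, and $M,M'$ its models. The maps from (c), one for each arity, give a permutation $f$ of $V$. It induces an automorphism of the lattice $\mathcal F$ of $H_t$-invariant subsets of $V$.

Both contexts are $H_t$-invariant, so $F$ and $F'$ commute with $H_t$. They therefore map $\mathcal F$ into itself, and Theorem 4.6 shows that $M,M'\in\mathcal F$. For $x\in\mathcal F$, the sets $x$ and $f(x)$ match. The hypothesis for the rule bodies then gives $F'(f(x))=f(F(x))$.

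Corollary 4.8 characterises $M$ and $M'$ in terms of these restrictions to $\mathcal F$. Hence $M'=f(M)$, so the two models match. It follows that $\Delta$ has the same value on both sides. By the hypothesis for $\alpha$, so does "let $\Delta$ in $\alpha$".

By (a), the input relations match over the empty tuples. The claim for $\varphi$ itself completes the proof. ∎

**Example 6.6.** The restriction to paradox-free formulas matters. Consider
$$\text{let }\{p\leftarrow\mathbf t.\;\;X(\bar x)\leftarrow\mathbf f\}\text{ in }\{p\leftarrow\mathrm{sv}(\alpha).\;\;X(\bar x)\leftarrow\neg X(\bar x)\wedge\neg p\},$$
with $p$ fresh. If $\alpha$ holds for all $X$, the second definition makes $p$ true and then $X$ empty, so the formula is true. Otherwise no step in the proof of Lemma 4.2 makes $p$ true or decides an atom of $X$, so the formula is false.

Thus a sentence that may be paradoxical can express unsatisfiability. Since $\alpha$ occurs only once, nesting this pattern also encodes quantified Boolean formulas in linear size. So Corollary 5.3(3) fails without paradox-freeness, unless PSPACE = SPP.

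## 7 Conclusion

On a finite structure, a two-valued well-founded model is determined by a signed count of chains of the two-valued operator. This lets us remove paradox-free definitions of any depth, together with non-recursive templates, while preserving weighted model counts. For counting and probabilistic inference, these abstractions therefore cost only auxiliary symbols and negative weights. For model checking they can express unambiguous search, although monotone and ordered inductions over polynomial-time constructs remain polynomial.

On ordered structures we have placed paradox-free FO(ID\*) between $\bigcup_k\mathcal U_k$ and SPP. We have not identified the exact class. In particular, the upper bound does not rule out NP-complete problems there, since under a circuit hardness assumption SPP contains the polynomial hierarchy (Klivans and van Melkebeek 2002). Recursive templates also lie outside our rewriting, because they define exponentially many domain atoms.
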